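# Sample Complexity of the Optimal $\mathcal H_2$ Cost in Large-Scale Observer Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random frequency sampling makes fixed-order $\mathcal H_2$ observer design feasible for very large plants, because the number of samples needed to estimate the cost and its gradient does not depend on the plant order $n$. The resulting guarantees are local and do not say how far the design is from the Kalman filter. We study how many exact transfer function samples are needed to estimate the cost of the Kalman filter, and hence this gap, within an additive error $\varepsilon$. We consider stable plants with a bounded measurement channel and a bounded target channel with first-order roll-off. For two or more sensors, fixed small $\varepsilon$ and $n\to\infty$, the answer is $(\log n)^{\Theta(\log\log(1/\varepsilon))}$. Thus polylogarithmically many samples suffice at every fixed accuracy, but no polynomial in $\log n$ and $1/\varepsilon$ suffices. For one sensor, $O(\varepsilon^{-6}\log^4(n/\varepsilon))$ samples suffice, and $\Omega(\sqrt{\log n})$ are necessary for fixed small $\varepsilon$. The lower bounds hold for all randomized adaptive algorithms that sample in the closed right half-plane.

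## 1 Introduction

The $\mathcal H_2$-optimal observer for a linear plant is the Kalman filter. It has the order of the plant, so for a large-scale model one tunes a low-order observer instead. Den Boef, Maubach, Schilders and van de Wouw [1] proposed to do so by stochastic gradient descent. They write the gradient as an integral over frequency and estimate it by Monte Carlo integration. Their method uses only transfer function samples, and under regularity assumptions it has probabilistic guarantees of stability and local convergence. Once the frequency response is suitably bounded, the variance of the estimate does not depend on the plant order $n$.

A natural improvement would be to report, from a similar number of samples, how much performance the tuned observer loses against the Kalman filter. This would tell the designer whether to stop, restart or raise the order. Global optimality results for policy search [2, 3] concern full-order designs and do not provide this number. One can identify the plant from $O(n)$ samples [4] and solve a Riccati equation, but this gives up scalability. When the estimated signal is the noise-free output of a single sensor, the optimal cost is a plain frequency integral [5]. In general it involves a spectral factorization. Boche and Pohl showed that the factorization has a sensitivity that grows logarithmically with the degree [6], and that deterministic sampling methods can fail to approximate the factor uniformly [7]. Their results do not bound the work of a randomized method that only estimates the cost. We know of no earlier sublinear upper bound, or order-dependent lower bound, for that task.

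For the class of bounded stable plants defined in Section 2, our contributions are the following.

1. We estimate the optimal cost from polylogarithmically many samples in $n$ at every fixed accuracy $\varepsilon$. The exponent is at most $2\log_2\log(1/\varepsilon)+O(1)$, and it is at most $4$ for one sensor.
2. We prove that the order-independence of [1] cannot be extended to the optimality gap. For small fixed $\varepsilon$, even one sensor requires $\Omega(\sqrt{\log n})$ samples.
3. We prove that with two or more sensors the exponent is at least $\frac12\log_2\log(1/\varepsilon)-O(1)$. Its doubly logarithmic growth is therefore optimal.

The upper bound uses Newton's method for spectral factorization, which goes back to Wilson [8]. The lower bound uses a composition theorem of Ben-David and Blais [9] and adapts the Gaussian argument of Raz and Tal [10].

Section 2 states the problem, and Section 3 recalls the query model for Boolean functions. The estimator is developed in Section 4 and the lower bounds are stated in Section 5. Section 6 concludes, and the appendices prove the lower bounds.

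**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm. For functions of $\zeta=e^{i\theta}$, $\langle f\rangle$ is the mean over the circle, $(f,g)=\langle fg^*\rangle$, and $\|f\|_r$ is the normalized $L^r$ norm (using the Frobenius norm for matrices). The projections $\Pi$, $\Pi_+$ and $\Pi_-$ keep the nonnegative, positive and negative Fourier modes, and $H^2=\Pi L^2$. They are bounded on $L^r$ for $1<r<\infty$ by the theorem of M. Riesz [11]. The letters $c,C$ without arguments denote positive constants that may change between lines.

## 2 Problem formulation

We consider the observer problem of [1, Section 7.1] with $q$ sensors:
$$
\dot x=Ax+Bw,\qquad z=C_zx\in\mathbb R,\qquad y=C_yx+v\in\mathbb R^q .
$$
Here $w$ and $v$ are independent unit white noises. The known input in [1] is omitted, since the Kalman filter compensates it exactly. Let $P_z$ and $P_y$ be the transfer functions from $w$ to $z$ and to $C_yx$. A stable, strictly proper observer $K$ has cost
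$$
c(K)=\tfrac12\big\|\,[\,P_z-KP_y,\ -K\,]\,\big\|_{\mathcal H_2}^2 .
$$
The infimum $c^*$ over observers of all orders is the cost of the Kalman filter. Fix $\kappa\ge1$.

**Assumption 1.** The plant is real, $A$ is Hurwitz of size at most $n$, and for all $\omega\in\mathbb R$,
$$
\|P_y(i\omega)\|\le\kappa,\qquad \|P_z(i\omega)\|\le |1+i\omega|^{-1}.
$$

The first bound limits the signal-to-noise ratio. The second fixes the scale of the cost.

**Definition 2.** A *sample* is the exact value of $(P_z(s),P_y(s))$ at a chosen point with $\operatorname{Re}s\ge0$. Let $N_q(n,\varepsilon)$ be the least $N$ for which some randomized adaptive algorithm takes at most $N$ samples and, for every plant satisfying Assumption 1, estimates $c^*$ within $\varepsilon$ with probability at least $3/4$.

Computation between samples is unrestricted, but the state-space matrices are not available. Each frequency evaluation used in [1] can be computed from one sample.

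It is convenient to work on the circle. Put $\zeta=(1-s)/(1+s)$, and regard $Z=(1+s)P_z$, $Y=P_y$ and $F=(1+s)K$ as functions of $\zeta$. Then
$$
4c(K)=\big\langle\|Z-FY\|^2+\|F\|^2\big\rangle. \tag{1}
$$
For fixed $K$ the integrand is bounded independently of $n$. Hence $O(\varepsilon^{-2})$ samples estimate $c(K)$, and the difficulty in estimating the gap $c(K)-c^*$ lies in $c^*$.

For any measurable $Z,Y$ with $\|Z\|\le1$ and $\|Y\|\le\kappa$, let $V(Z,Y)$ be the minimum of the right-hand side of (1) over rows $F\in H^2$. For a real plant the unique minimizer has real coefficients, so $4c^*=V(Z,Y)$ by density of polynomials. Set
$$
W=I+YY^*,\quad h=ZY^*,\quad \lambda=1+\kappa^2,\quad U=I-W/\lambda,
$$
and define the Toeplitz operator $T_WF=\Pi(FW)$. The normal equation is $T_WF=\Pi h$. Since $0\preceq U\preceq(1-1/\lambda)I$,
$$
V=\langle\|Z\|^2\rangle-(T_W^{-1}\Pi h,\Pi h)
=\langle\|Z\|^2\rangle-\frac1\lambda\sum_{j\ge0}(T_U^j\Pi h,\Pi h). \tag{2}
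$$
Dropping the terms with $j\ge d$ changes $V$ by at most $\kappa^2e^{-d/\lambda}$. We will use two properties.

- **(P1)** $V$ is unchanged when $Z$ and $Y$ are multiplied by the same scalar function of modulus one.
- **(P2)** Under the stated bounds, $V$ is uniformly continuous in $(Z,Y)$ for the $L^2$ norm.

Property (P1) is immediate from (1). For (P2), the series (2) converges uniformly, and each term is a bounded multilinear form on some $L^r$ by Hölder's inequality and the Riesz theorem. Uniformly bounded functions that are close in $L^2$ are also close in $L^r$.

We can now pose the question of this paper:

*How does $N_q(n,\varepsilon)$ grow with the plant order $n$?*

## 3 Query complexity of Boolean functions

A partial Boolean function $\varphi$ maps a subset of $\{\pm1\}^m$ to $\{\pm1\}$. Its randomized query complexity $\mathrm R(\varphi)$ is the number of input bits that must be read to compute it with error probability at most $1/3$ on its domain.

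A *noisy query* chooses an index $j$ and a bias $\beta\in[0,1]$. At cost $\beta^2$, it returns a fresh random sign with mean $\beta x_j$. The infimal worst-case expected cost of computing $\varphi$ with error at most $1/3$ is denoted by $\mathrm{noisyR}(\varphi)$. Clearly $\mathrm{noisyR}(\varphi)\le\mathrm R(\varphi)$.

The composition $\varphi\circ\psi$ applies $\psi$ to $m$ disjoint blocks of bits and then $\varphi$ to the results. It is defined when all these evaluations are defined.

**Theorem 3 (Ben-David and Blais [9]).** *There is an absolute constant $c>0$ such that $\mathrm R(\varphi\circ\psi)\ge c\,\mathrm{noisyR}(\varphi)\,\mathrm R(\psi)$ for all partial Boolean functions $\varphi,\psi$.*

The next lemma is a version of the level-two Fourier bound of Girish, Tal and Wu [12] for noisy decision trees. We prove it in the form we need.

**Lemma 4.** *Consider an algorithm on $m\ge2$ bits that makes a bounded number of noisy queries, at total cost at most $N$ on every run. Let $a(u)$ be its probability of returning $+1$ when the bits are independent with means $u_j$. For $u\in[-\frac12,\frac12]^m$,*
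$$
\sum_{j\ne l}|\partial_j\partial_l a(u)|\le CN\sqrt{\log m}.
$$

**Proof.** It suffices to bound $\sum\Delta_{jl}\partial_j\partial_la$ for a symmetric matrix $\Delta$ with zero diagonal and $|\Delta_{jl}|\le1$. We may then fix the internal randomness of the algorithm.

The probability of a transcript is a product of affine functions, one in each $u_j$. Its logarithmic derivative in $u_j$ is $\xi_j=(\pi_j-u_j)/(1-u_j^2)$, where $\pi_j$ is the posterior mean of $x_j$. The sum to be bounded therefore equals $\mathbb E[\mathbf 1_{\{\text{output}=+1\}}S]$, with $S=\sum\Delta_{jl}\xi_j\xi_l$.

Along the run, each $\xi_j$ is a martingale that starts at zero. A query $(j,\beta)$ with answer $o$ changes only $\pi_j$, by
$$
\frac{(1-\pi_j^2)\beta o}{1+\beta o\pi_j}.
$$
Thus $\xi_j$ changes by at most $3\beta$. Put $r_j=\sum_l\Delta_{jl}\xi_l$. The maximal Azuma–Hoeffding inequality, with predictable increment bounds, gives
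$$
\mathbb P\big[\max_{\text{time}}|r_j|>b\big]\le2e^{-b^2/(18N)}.
$$
Hence $\mathbb E\max_{j,\text{time}}r_j^2\le CN\log m$.

The increment of $S$ is $2r_j$ times the increment of $\xi_j$. So $S$ is a martingale, and $\mathbb ES^2\le36N\,\mathbb E\max_{j,\text{time}}r_j^2\le CN^2\log m$. $\blacksquare$

## 4 Extending frequency sampling to the optimal cost

Formula (2) differs from an ordinary integral through its nested projections. We first determine the price of each level of nesting and then reduce the number of levels.

### 4.1 Nested Monte Carlo integration

By *data* we mean the entries of $h$, $W$ and $U$, and the function $\|Z\|^2$. One sample evaluates all of them at one point of the circle. Their real and imaginary parts are bounded rational functions of $\omega$ of degree at most $2n$. Each therefore has total variation at most $Cn$, with $C$ depending on $\kappa$.

An *expression* is a finite formula built from data and constants using sums, products, Lipschitz maps $\mathbb C\to\mathbb C$ applied pointwise, and $\Pi$. Its *depth* is the largest number of nested occurrences of $\Pi$.

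**Proposition 5.** *Let $f$ be a fixed expression of depth $d$, and let $0<\eta<\frac12$. Under Assumption 1, $\langle f\rangle$ can be estimated with root-mean-square error $\eta$ from*
$$
C\eta^{-2}\big(\eta^{-1}\log(n/\eta)\big)^{2d}
$$
*samples, where $C$ depends only on the formula and on $\kappa$. The samples lie on the imaginary axis and are drawn non-adaptively.*

**Proof.** For each subexpression $g$ and each $r\in[2,\infty)$, there are $C,a>0$ such that
$$
\|g\|_r\le C,\qquad \|g(\cdot+\tau)-g\|_r\le C(n|\tau|)^a. \tag{3}
$$
For data, this follows from the variation bound. It is preserved by sums and Lipschitz maps, by products (Hölder), and by $\Pi$, which is bounded and commutes with translations. Only finitely many exponents $r$ are used below.

Let $\delta=(\eta/n)^b$ with $b\ge2$, and define
$$
k_\delta(\tau)=\frac1{1-(1-\delta)e^{i\tau}},\qquad L=\|k_\delta\|_1\le C\log(1/\delta).
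$$
Convolution with $k_\delta$ is $\Pi$ followed by Poisson smoothing. Its norm on $L^r$ is therefore bounded independently of $\delta$. Splitting the Poisson integral at $|\tau|=\sqrt\delta$ and using (3) gives
$$
\|k_\delta*g-\Pi g\|_r\le C\big((n\sqrt\delta)^a+\sqrt\delta\big)\le C\eta \tag{4}
$$
for a sufficiently large constant $b$.

We define random pointwise estimates recursively. Data are evaluated exactly, and pointwise operations are applied to the estimates of their arguments. For a projection, take $M=\lceil L^2/\eta^2\rceil$ independent shifts $\tau_j$ with density $|k_\delta|/(2\pi L)$, and set
$$
\widehat{\Pi g}(\theta)=\frac LM\sum_{j=1}^M\frac{k_\delta(\tau_j)}{|k_\delta(\tau_j)|}\,\hat g_j(\theta-\tau_j),
$$
where the $\hat g_j$ are independent runs of the estimator for $g$.

Write $[X]_r=(\mathbb E\|X\|_r^r)^{1/r}$. We claim that $[\hat g-g]_r\le C\eta$ for every subexpression. Pointwise operations preserve this bound, using exponent $2r$ for products. For a projection, decompose
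$$
\widehat{\Pi g}-\Pi g=\big(\widehat{\Pi g}-k_\delta*\mathbb E\hat g\big)+k_\delta*(\mathbb E\hat g-g)+(k_\delta*g-\Pi g).
$$
At each $\theta$, the first term is an average of independent centered variables. The Marcinkiewicz–Zygmund inequality, integrated over $\theta$, bounds it by $CLM^{-1/2}[\hat g]_r\le C\eta$. The second term is at most $C[\hat g-g]_r$, and the third is covered by (4). This proves the claim.

Finally, average $\hat f$ over $\lceil\eta^{-2}\rceil$ independent uniform points and rescale $\eta$ by a constant. Each level of nesting multiplies the sample count by $O(M)$. $\blacksquare$

### 4.2 Reducing the depth

Used directly, the series (2) has depth of order $\log(1/\varepsilon)$. Newton's method reduces this exponentially. We apply it to formal power series, so that no pointwise invertibility of the iterates is needed.

**Theorem 6.** *Let $n\ge2$ and $0<\varepsilon<\frac14$.*

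*(a) With $k=\lceil\log_2(\lambda\log(\kappa^2/\varepsilon))\rceil$, we have $N_q(n,\varepsilon)\le C_{q,\kappa,\varepsilon}(\log n)^{2k+2}$.*

*(b) For one sensor, $N_1(n,\varepsilon)\le C_\kappa\,\varepsilon^{-6}\log^4(n/\varepsilon)$.*

**Proof.** (a) Truncating (2) to $j<2^k$ changes $V$ by at most $\varepsilon$. Work with power series in $t$ modulo $t^{2^k}$. Start from $A_+=A_-=I$ and repeat the following $k$ times:
$$
E\leftarrow A_+(I-tU)A_--I,\qquad A_+\leftarrow(I-\Pi E)A_+,\qquad A_-\leftarrow A_-(I-\Pi_-E).
$$
Initially $E=O(t)$. Since $\Pi E+\Pi_-E=E$, the product $(I-\Pi E)(I+E)(I-\Pi_-E)$ has no term linear in $E$. Each step therefore doubles the order of $E$, and at the end $A_+(I-tU)A_-\equiv I$.

The coefficients of $A_\pm$ are matrices of expressions of depth at most $k$. Those of $A_+$ have only nonnegative modes. Those of $A_-$ and of its formal inverse have only nonpositive modes. For $F=\Pi(hA_-)A_+$ we obtain
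$$
\Pi\big(F(I-tU)\big)\equiv\Pi\big(h-\Pi_-(hA_-)A_-^{-1}\big)=\Pi h .
$$
Consequently $F\equiv\sum_jt^jT_U^j\Pi h$, and the required terms of (2) are the coefficients of $\langle Fh^*\rangle$. The truncated value is thus the mean of an expression of depth at most $k+1$. Proposition 5 with $\eta=\varepsilon$ and Chebyshev's inequality give $V=4c^*$ within $3\varepsilon$, with probability at least $3/4$.

(b) For scalar $W$ we have $W=|O|^2$, with the outer function $O=\exp(\Pi\log W-\frac12\langle\log W\rangle)$. The normal equation is solved by $F=\Pi(h/\bar O)/O$. Hence
$$
V=\big\langle\|Z\|^2-(\Pi f)\bar f\big\rangle,\qquad f=h/\bar O=hW^{-1/2}e^{i\operatorname{Im}\Pi\log W}.
$$
Since $1\le W\le\lambda$, this is a fixed expression of depth two, and Proposition 5 applies. $\blacksquare$

## 5 Lower bounds

The following theorem is our main result. It shows that the dependence on $n$ in Theorem 6 is necessary, as is the growth of the exponent in part (a).

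**Theorem 7.** *There is an absolute constant $C_0$ with the following property. For every integer $k\ge1$ there are $c_k>0$ and $n_k$ such that, for all $q\ge2$, $\varepsilon\le e^{-C_02^k}$ and $n\ge n_k$,*
$$
N_q(n,\varepsilon)\ge c_k(\log n)^{k/2}.
$$
*For $k=1$ the bound also holds with $q=1$.*

**Proof.** See Appendix A.

Choosing $k=\lfloor\log_2(C_0^{-1}\log(1/\varepsilon))\rfloor$ and combining with Theorem 6 gives the following.

**Corollary 8.** *For $q\ge2$ and every sufficiently small fixed $\varepsilon$, all limit points of $\log N_q(n,\varepsilon)/\log\log n$ as $n\to\infty$ lie between*
$$
\tfrac12\log_2\log\tfrac1\varepsilon-C\qquad\text{and}\qquad2\log_2\log\tfrac1\varepsilon+C_\kappa .
$$
*In particular, $N_q(n,\varepsilon)$ is not bounded by any polynomial in $\log n$ and $1/\varepsilon$.*

The reason is as follows. The optimal cost depends on whether a fluctuation of the frequency response is causal or anticausal. If the fluctuation is spread over $\log n$ frequency scales, the two cases differ in each pairwise correlation by only $O(1/\log n)$. With two sensors, fluctuations along two noncommuting matrices act on coarser scales like a signal along a third matrix. Its sign records their causality. This signal can carry the next fluctuation, so the construction can be nested. Each level squares the amplitude and multiplies the sample complexity.

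The growing exponent is the price of additive accuracy. For a fixed observer, $4(c(K)-c^*)=(T_W^{-1}g,g)$ with $g=\Pi(h-FW)$, which lies between $\|g\|_2^2/\lambda$ and $\|g\|_2^2$. Add the entries of $F$ to the data. Proposition 5 with depth one then brackets the gap up to the factor $\lambda$ and an error $\varepsilon$, using $O(\varepsilon^{-4}\log^2(n/\varepsilon))$ samples.

## 6 Concluding remarks

For bounded stable plants, frequency sampling can measure the distance from a tuned observer to the Kalman filter without identifying the plant. However, the number of samples must grow with the plant order. At fixed accuracy the growth is polylogarithmic. As the accuracy increases, the exponent stays bounded for one sensor and grows like $\log\log(1/\varepsilon)$ for two or more.

We have not determined the leading constant of the exponent, which lies between $\frac12$ and $2$, or the exponent for one sensor, which lies between $\frac12$ and $4$. The results are asymptotic, with large constants. The lower bounds do not cover methods that read the state-space matrices.

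## References

[1] P. Den Boef, J. Maubach, W. Schilders, N. van de Wouw. Stochastic optimization of large-scale parametrized dynamical systems. arXiv:2311.08115, 2023.

[2] J. Umenberger, M. Simchowitz, J. C. Perdomo, K. Zhang, R. Tedrake. Globally convergent policy search over dynamic filters for output estimation. arXiv:2202.11659, 2022.

[3] Y. Zheng, Y. Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875, 2026.

[4] A. J. Mayo, A. C. Antoulas. A framework for the solution of the generalized realization problem. *Linear Algebra Appl.* 425, 2007.

[5] M. C. Yovits, J. L. Jackson. Linear filter optimization with game theory considerations. *IRE Convention Record*, 1955.

[6] H. Boche, V. Pohl. Spectral factorization for polynomial spectral densities: impact of dimension. *IEEE Trans. Inf. Theory* 53, 2007.

[7] H. Boche, V. Pohl. On the algorithmic solvability of spectral factorization and applications. *IEEE Trans. Inf. Theory* 66, 2020.

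[8] G. T. Wilson. The factorization of matricial spectral densities. *SIAM J. Appl. Math.* 23, 1972.

[9] S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *Proc. FOCS*, 2020.

[10] R. Raz, A. Tal. Oracle separation of BQP and PH. *Proc. STOC*, 2019.

[11] A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

[12] U. Girish, A. Tal, K. Wu. Fourier growth of parity decision trees. *Proc. CCC*, 2021.

[13] N. Wiener, P. Masani. The prediction theory of multivariate stochastic processes, II. *Acta Math.* 99, 1958.

[14] H. Helson, D. Lowdenslager. Prediction theory and Fourier series in several variables. *Acta Math.* 99, 1958.

## Appendix A. Proof of Theorem 7

### A.1 Auxiliary results

For a bounded, uniformly positive definite $2\times2$ function $W$ on the circle, define the prediction error matrix $\Gamma(W)$ by
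$$
a\Gamma(W)a^*=\min\{\langle FWF^*\rangle: F\in H^2,\ \langle F\rangle=a\}
$$
for rows $a$. The map $\Gamma$ is monotone and positively homogeneous, and it fixes constants. It commutes with conjugation by a constant unitary matrix. Replacing $W(\theta)$ by $\overline{W(-\theta)}$ replaces $\Gamma(W)$ by its entrywise conjugate.

Let $t_0\le1/10$ be a small absolute constant. Call $W$ *admissible* if it is Hermitian and $\|W(\theta)-I\|\le t_0$ everywhere. Then $\|\Gamma(W)-I\|\le t_0$ as well. For $t_0$ small enough, the map $X\mapsto\Pi_+(X(W-I))$ has norm at most $\frac12$ on $L^4$ and $L^8$. As in [13], a Neumann series then solves
$$
X=I-\Pi_+\big(X(W-I)\big),\qquad\|X\|_8\le C. \tag{5}
$$
We call $X$ the *predictor* of $W$. Equation (5) is the normal equation of the minimization above. Thus $X-I$ has only positive modes and $XW-\Gamma(W)$ has only negative modes.

If $W'$ is also admissible, with predictor $X'$, it follows that
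$$
\|\Gamma(W)-\Gamma(W')\|=\|\langle X(W-W')X'^*\rangle\|\le C\|W-W'\|_{4/3}. \tag{6}
$$

Divide the circle into the $m$ cells $[2\pi j/m,2\pi(j+1)/m)$. The next lemma says that $\Gamma$ can be computed one scale at a time. It is a quantitative one-variable form of the lexicographic prediction in [14].

**Lemma 9.** *Let $W_0,\dots,W_{m-1}$ be admissible and let $J=m^{17}$. On cell $j$, put $W(\theta)=W_j(J\theta)$ and $W^\circ(\theta)=\Gamma(W_j)$. Then $\|\Gamma(W)-\Gamma(W^\circ)\|\le C/m$.*

**Proof.** Let $X,X^\circ,X_j$ be the corresponding predictors. Subtracting (5) from its translate gives
$$
\|X^\circ(\cdot+\tau)-X^\circ\|_4\le C\|W^\circ(\cdot+\tau)-W^\circ\|_8\le C(m|\tau|)^{1/8}.
$$
The same bound holds for $B_j=X^\circ\mathbf 1_{\text{cell }j}$. Hence the Fejér mean $B_j'$ of degree $J-1$ satisfies $\|B_j-B_j'\|_4\le C(m/J)^{1/8}=C/m^2$.

Define $\tilde X(\theta)=\sum_jB_j(\theta)X_j(J\theta)$. Then
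$$
\tilde X=X^\circ+\sum_jB_j\cdot(X_j-I)(J\theta),\qquad
\tilde XW=X^\circ W^\circ+\sum_jB_j\cdot\big(X_jW_j-\Gamma(W_j)\big)(J\theta).
$$
Replacing each $B_j$ by $B_j'$ changes these sums by $O(1/m)$ in $L^2$. After the replacement, the first sum has only positive modes and the second has only negative modes. Up to $O(1/m)$, therefore, $\tilde X-I$ has only positive modes and $\tilde XW-\Gamma(W^\circ)$ has only negative modes.

Now evaluate $\langle\tilde XWX^*\rangle$ in two ways. Grouping it as $\tilde X(XW)^*$ gives $\Gamma(W)+O(1/m)$. Grouping it as $(\tilde XW)X^*$ gives $\Gamma(W^\circ)+O(1/m)$. $\blacksquare$

### A.2 Main argument

We proceed in three steps:

1. We encode a hard Boolean function in the matrix $\Gamma$.
2. We nest this encoding $k$ times.
3. We read the result from the optimal cost of an observer problem.

Throughout, $k$ is fixed and $m$ is a large power of $4$.

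**Step 1.** We use the Pauli matrices
$$
\sigma_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
\sigma_2=\begin{bmatrix}0&-i\\i&0\end{bmatrix},\quad
\sigma_3=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
$$
For a scalar function with $|f|=1$, put $S_f=(\operatorname{Re}f)\sigma_1+(\operatorname{Im}f)\sigma_2$. Expanding (5) and $\Gamma=\langle XW\rangle$ for $W=I+tS_f$ gives, uniformly in $f$ and $0<t\le t_0$,
$$
\Gamma_{11}=1-t^2\|\Pi_-f\|_2^2+O(t^3),\qquad
\Gamma_{22}=1-t^2\|\Pi_+f\|_2^2+O(t^3). \tag{7}
$$
For $x\in\{\pm1\}^m$, let $f_x$ equal $x_j$ on cell $j$ if $j$ is even, and $ix_j$ if $j$ is odd.

**Lemma 10.** *There are absolute constants $c>0$ and $c_1\in(0,1]$ such that the following holds if $t_0$ is small enough. Given $t_{\min}>0$, let $m$ be sufficiently large and let $t\in[t_{\min},t_0]$. Then there are $\Lambda>0$, $t'\in[c_1t^2,t]$ and a partial Boolean function $\varphi_t$ with $\mathrm{noisyR}(\varphi_t)\ge c\sqrt{\log m}$ such that, on its domain,*
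$$
\big\|\Gamma(I+tS_{f_x})-\Lambda\big(I+\varphi_t(x)t'\sigma_3\big)\big\|\le m^{-1/16}. \tag{8}
$$

**Proof.** *Two distributions.* Let $\rho=1-1/m$ and
$$
\ell(\theta)=-\log(1-\rho e^{i\theta})=\sum_{\nu\ge1}\frac{\rho^\nu e^{i\nu\theta}}\nu,\qquad
\Xi(\theta)=\sum_{\nu\ge1}\Big(\frac{\rho^\nu}{\nu\log m}\Big)^{1/2}\gamma_\nu e^{i\nu\theta},
$$
where the real and imaginary parts of all $\gamma_\nu$ are independent standard Gaussians. Both $\operatorname{Re}\Xi$ and $\operatorname{Im}\Xi$ have variance one, and
$$
\mathbb E[\operatorname{Im}\Xi(\theta)\operatorname{Re}\Xi(\theta')]=\frac{\operatorname{Im}\ell(\theta-\theta')}{\log m},\qquad|\operatorname{Im}\ell|\le\frac\pi2. \tag{9}
$$

Group the cells into $\sqrt m$ blocks of $\sqrt m$ consecutive cells, and use an independent copy of $\Xi$ in each block. Let $g_j$ be the real part of $\Xi(2\pi j/m)$ for even $j$, and the imaginary part for odd $j$. Given $g$, draw independent bits $x_j$ with means $\frac12\sin g_j$. Call the resulting law $\mathcal D_+$. The law $\mathcal D_-$ is obtained by negating the odd bits, or equivalently the odd coordinates of $g$.

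*The mean of $\Gamma$.* The conjugate function formula gives
$$
\chi(f_x):=\|\Pi_+f_x\|_2^2-\|\Pi_-f_x\|_2^2
=\frac1{2\pi^2}\iint\cot\frac{\theta-\theta'}2\,\operatorname{Im}f_x(\theta)\operatorname{Re}f_x(\theta')\,d\theta\,d\theta'.
$$
The integral converges absolutely, since only pairs of distinct cells contribute. For $j\ne j'$,
$$
\mathbb E_+[x_jx_{j'}]=\frac1{4e}\sinh\big(\mathbb E[g_jg_{j'}]\big).
$$
This vanishes across blocks. Within a block, for odd $j$ and even $j'$, it has the sign of the cotangent by (9). Thus all contributions to $\mathbb E_+\chi$ are nonnegative.

For odd $l$ with $1\le l\le\sqrt m/2$, we have $\operatorname{Im}\ell(2\pi l/m)\ge c$. At least $m/4$ pairs $(j,j-l)$ with odd $j$ lie in a common block, and each contributes at least $c/(ml\log m)$. Summing over $l$ gives $\mathbb E_+\chi\ge c_0$, an absolute positive constant.

The law $\mathcal D_+$ is invariant under $x\mapsto-x$, which conjugates $S_{f_x}$ by $\sigma_3$. Hence $\mathbb E_+\Gamma$ is diagonal. Negating the odd bits conjugates $S_{f_x}$ by $\sigma_1$. It follows that
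$$
\mathbb E_\pm\Gamma(I+tS_{f_x})=\Lambda(I\pm t'\sigma_3)
$$
for some $\Lambda,t'$. Since $(1-t)I\preceq\Gamma\preceq(1+t)I$, we have $t'\le t$. By (7), $2\Lambda t'\ge c_0t^2-Ct^3$. For small $t_0$ this yields $t'\ge c_1t^2$, with $c_1=\min(1,c_0/5)$.

*Concentration.* By (6), changing one block changes $\Gamma$ by at most $Cm^{-3/8}$. The Efron–Stein inequality bounds the variance of each entry by $Cm^{-1/4}$. Define $\varphi_t(x)$ to be the sign for which (8) holds, if there is one. For large $m$ there is at most one. By Chebyshev's inequality, $\varphi_t=\pm1$ with probability $1-O(m^{-1/8})$ under $\mathcal D_\pm$.

*Hardness.* Suppose a noisy algorithm computes $\varphi_t$ at expected cost at most $N$. Stop it before its cost exceeds $20N$, and also after a sufficiently large finite number of queries. Its error on the domain is then at most $0.39$. For large $m$, its probabilities of returning $+1$ under $\mathcal D_+$ and $\mathcal D_-$ therefore differ by at least $1/5$.

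Let $a$ be as in Lemma 4, and put $\Psi(g)=a(\frac12\sin g)$, with the sine taken coordinatewise. Let $g^\pm$ be independent Gaussian vectors generating $\mathcal D_\pm$, and let $\Delta$ be the difference of their covariance matrices. By (9), $\Delta$ has zero diagonal and $|\Delta_{jl}|\le\pi/\log m$. Gaussian integration by parts gives
$$
\mathbb E\Psi(g^+)-\mathbb E\Psi(g^-)
=\frac12\int_0^1\sum_{j\ne l}\Delta_{jl}\,\mathbb E\,\partial_j\partial_l\Psi\big(\sqrt b\,g^++\sqrt{1-b}\,g^-\big)\,db .
$$
By Lemma 4 this is at most $CN/\sqrt{\log m}$. Hence $N\ge c\sqrt{\log m}$. $\blacksquare$

**Step 2.** Put $t_1=t_0$, and let $t_{l+1}$ be the number $t'$ that Lemma 10 assigns to $t_l$. Then
$$
t_{l+1}\ge(c_1t_0)^{2^l}, \tag{10}
$$
so one value of $t_{\min}$, independent of $m$, serves all $k$ levels. Let $\Phi_0$ be the identity on one bit, and let $\Phi_l=\varphi_{t_l}\circ\Phi_{l-1}$. Theorem 3 gives
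$$
\mathrm R(\Phi_k)\ge\big(c\sqrt{\log m}\big)^k. \tag{11}
$$

Choose unitary matrices $U_j$ such that $U_j\sigma_3U_j^*$ equals $\sigma_1$ for even $j$ and $\sigma_2$ for odd $j$. For a single bit, set $W^{(0)}_x=I+t_0x\sigma_3$. For an input $x=(x^0,\dots,x^{m-1})$ of $\Phi_l$, set
$$
W^{(l)}_x(\theta)=U_jW^{(l-1)}_{x^j}(J\theta)U_j^*\qquad\text{on cell }j .
$$
All these functions are admissible. We claim that, uniformly on the domain of $\Phi_l$ as $m\to\infty$,
$$
\Gamma(W^{(l)}_x)=\Lambda_l\big(I+\Phi_l(x)t_{l+1}\sigma_3\big)+o(1),
$$
where $\Lambda_l$ does not depend on $x$. Taking traces shows that the claim implies $\frac12\le\Lambda_l\le2$ for large $m$.

The claim holds for $l=0$. At level $l$, the function $W^\circ$ of Lemma 9 is, by induction, uniformly within $o(1)$ of $\Lambda_{l-1}(I+t_lS_{f_b})$, where $b_j=\Phi_{l-1}(x^j)$. Lemma 9, the monotonicity and homogeneity of $\Gamma$, and (8) complete the induction.

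Real plants require conjugate symmetry. Define $W_x(\theta)=W^{(k)}_x(J\theta)$ for $0<\theta<\pi$, and $W_x(-\theta)=\overline{W_x(\theta)}$. Since $\sigma_3$ is real, one more use of Lemma 9 gives
$$
\Gamma(W_x)=\Lambda_k\big(I+\Phi_k(x)t_{k+1}\sigma_3\big)+o(1). \tag{12}
$$
The function $W_x$ is constant on each of $Q=J^{k+1}$ equal cells, and its value on any one of them depends on a single bit of $x$.

**Step 3.** With $e_1=[1,0]$, define
$$
\Sigma=\tfrac54W_x,\qquad Y=(\Sigma-I)^{1/2},\qquad Z=\tfrac16e_1\Sigma Y^{-1}.
$$
Since $\frac18I\preceq\Sigma-I\preceq\frac38I$, both $\|Y\|$ and $\|Z\|$ are at most $2/3$. Completing the square gives
$$
\|Z-\zeta FY\|^2+\|F\|^2=\|Z\|^2-\tfrac1{36}\Sigma_{11}+\big(\tfrac16e_1-\zeta F\big)\Sigma\big(\tfrac16e_1-\zeta F\big)^*.
$$
Therefore
$$
V(Z,\zeta Y)=\big\langle\|Z\|^2-\tfrac1{36}\Sigma_{11}\big\rangle+\tfrac5{144}\Gamma_{11}(W_x). \tag{13}
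$$

It suffices to treat $\varepsilon=e^{-C_02^k}$. Given large $n$, take the largest power $m$ of $4$ with $Q^6\le n$. Then $\log m\ge c(\log n)/k$. Let $N=N_q(n,\varepsilon)$. If $N>Q$, the theorem already holds, so assume $N\le Q$.

By Lemma 11 in Appendix B, reading $3N$ bits estimates (13) within $5\varepsilon$, with probability at least $3/4-o(1)$. Reading $O(\varepsilon^{-2})$ further bits estimates the first term of (13) within $\varepsilon$, with probability at least $0.99$. By (10), a large absolute $C_0$ ensures $7\varepsilon<\frac5{144}\Lambda_kt_{k+1}$. In view of (12), we have then computed $\Phi_k(x)$ with probability at least $2/3$. By (11),
$$
3N+O(\varepsilon^{-2})\ge\big(c\sqrt{\log m}\big)^k,
$$
which proves the theorem for $q\ge2$ and large $n$.

For $q=1$, take $k=1$. Then $W_x=I+t_0S_f$ for a step function $f$ with $|f|=1$ and $f(-\theta)=\overline{f(\theta)}$. By (7) and (12),
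$$
\|\Pi_+f\|_2^2=\frac{1-\Lambda_1}{t_0^2}+\Phi_1(x)\frac{\Lambda_1t_2}{t_0^2}+O(t_0)+o(1).
$$
Here $\Lambda_1t_2/t_0^2\ge c_1/2$, and we may choose $t_0$ so that the $O(t_0)$ term is at most $c_1/4$ in absolute value. For $Z=f/2$ and $Y=1/2$, minimizing mode by mode gives
$$
V(Z,\zeta Y)=\tfrac14-\tfrac1{20}\|\Pi_+f\|_2^2 .
$$
An estimate of this value within a small absolute constant determines $\Phi_1(x)$. Lemma 11 and (11) finish the proof. $\blacksquare$

## Appendix B. From step functions to rational plants

One exact value of a rational function could reveal information about distant frequencies. We prevent this by adding a small random polynomial to the plant. The samples themselves remain exact.

**Lemma 11.** *Let $q'\le\min(q,2)$. Let $Z$ and $Y$ have sizes $1\times q'$ and $q'\times q'$ and norms at most $2/3$. Suppose they are constant on each of $Q$ equal cells, and that their values at $-\theta$ are the conjugates of those at $\theta$. If $n\ge Q^6$ and $N=N_q(n,\varepsilon)\le Q$, then $V(Z,\zeta Y)$ can be estimated within $4\varepsilon+o(1)$, with probability at least $3/4-o(1)$, by reading at most $3N$ cells. The $o(1)$ terms are uniform in $Z,Y$ as $Q\to\infty$.*

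**Proof.** *The plant.* Stack $Z$ and $Y$ into a matrix $H$. Let $D=Q^4$ and $E=(2Q+2)D$. Let $\psi(\tau)$ be the multiple of $\cos^{2D}(\tau/2)$ with mean one. For large $Q$, its mass outside $[-\pi/Q,\pi/Q]$ is at most $e^{-Q^2}$. Its first absolute moment is $O(Q^{-2})$, so $\|\psi*H-H\|_2=o(1)$.

Define the real matrix polynomial
$$
\begin{bmatrix}\hat Z\\\hat Y\end{bmatrix}(\zeta)=\hat H(\zeta)=\zeta^E(\psi*H)(\zeta)+Q^{-7}\sum_{l=0}^{E+D}G_l\zeta^l,
$$
where the entries of the $G_l$ are independent real standard Gaussians. With probability $1-o(1)$, the random term has norm at most $1/Q$ on the circle. Set
$$
P_z(s)=\frac{\hat Z(\zeta)}{1+s},\qquad P_y(s)=\frac{\zeta\hat Y(\zeta)}{1+s/Q},
$$
and append zero rows to $P_y$ if $q>q'$.

This plant is real, stable and strictly proper, with order at most $2(E+D+2)\le Q^6$. On the event above it satisfies Assumption 1, and (P1) and (P2) give $4c^*=V(Z,\zeta Y)+o(1)$. It remains to simulate $N$ adaptive evaluations of $\hat H$ in the closed unit disc.

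*The simulator.* For each queried point, read the cell containing its argument and the two adjacent cells, taking $\arg0=0$. The mirror images of these cells are known by symmetry. Let $H_0$ equal $H$ on the cells that are still unknown, and zero elsewhere. Put
$$
R=\zeta^E(\psi*H_0).
$$

Identify polynomials with their real coefficient vectors. Then $\hat H$ has law $\mathcal N(b,Q^{-14}I)$, where $b=\zeta^E(\psi*H)$. The true next answer is obtained by conditioning this law on the earlier answers and evaluating at the new point. The simulator does the same with $\mathcal N(b-R,Q^{-14}I)$, whose mean it knows.

*The simulation error.* Let $\zeta_1,\dots,\zeta_{2t}$, with $t\le Q$, list the points queried so far, including the new one, together with their conjugates. Define
$$
\phi_j(\zeta)=\Big(\frac{1+\zeta_j/\zeta}2\Big)^D,\qquad
\tilde R=R\Big(1-\prod_{j=1}^{2t}(1-\phi_j)\Big).
$$
Since $R$ is divisible by $\zeta^{(2Q+1)D}$, the function $\tilde R$ is a real polynomial of degree at most $E+D$. Both $R$ and $\tilde R$ vanish at zero, and $\phi_j(\zeta_j)=1$ for $\zeta_j\ne0$. Thus they agree at every $\zeta_j$.

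On the circle, $\|R\|\le C$ and $|\phi_j|\le1$, so
$$
\Big|1-\prod_j(1-\phi_j)\Big|\le4^Q\max_j|\phi_j|.
$$
Within angular distance $\pi/Q$ of some $\arg\zeta_j$, we have $\|R\|\le Ce^{-Q^2}$, because the nearby cells are known. Everywhere else, all $|\phi_j|\le\cos^D(\pi/(2Q))\le e^{-Q^2}$. By Parseval's identity, the coefficient vector of $\tilde R$ therefore has norm at most $C4^Qe^{-Q^2}$.

Replacing $R$ by $\tilde R$ does not change the joint law of the evaluations at the queried points. Hence it does not change the simulator's conditional law. After conditioning on the same earlier answers, $\mathcal N(b,Q^{-14}I)$ and $\mathcal N(b-\tilde R,Q^{-14}I)$ are isotropic Gaussians on the same affine subspace. Their means differ by an orthogonal projection of $\tilde R$, so their total variation distance is at most $CQ^74^Qe^{-Q^2}$.

Summing over at most $Q$ queries shows that the true and simulated transcripts differ by $o(1)$ in total variation. Run the algorithm of Definition 2 on the simulated answers and multiply its output by four. $\blacksquare$
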